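# What Is an Unlabeled Observation Worth? The Polynomial-Time Rate of Sufficient Dimension Reduction via Stein's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-index model, the central subspace (CS) can be read off from the cross-moment matrix $M$ between the response and the score of the covariates. The score is rarely known, and unlabeled data have been proposed as a means of estimating it. We ask how many unlabeled observations are needed to replace it. We consider polynomial links of degree $k\ge3$ and an unknown sub-Gaussian design in $\mathbb R^p$ whose score satisfies only moment bounds. Given $n$ observations, $n_\ell$ of them labeled, we estimate $M$ in polynomial time at the rate

$$\sqrt{\frac p{n_\ell}}+\Big(1\wedge\sqrt{\frac{p^{k/2}}{n_\ell}}\Big)\Big(1\wedge\sqrt{\frac{p^{(k+1)/2}}{n}}\Big),$$

up to logarithms in the second term. We prove matching lower bounds, up to logarithms, for statistical query algorithms and low-degree tests. Without a limit on computation, the second term disappears and unlabeled data improve the rate by at most a logarithm. For efficient recovery of the CS, by contrast, they reduce the number of labels from order $p^{k/2}$ to order $p$, and each unlabeled observation counts as $p^{-1/2}$ of a labeled one.

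**Highlights**

- Label-free weights that replace the score without estimating it
- A doubly robust remainder that is forced by computation
- A sharp exchange rate between labeled and unlabeled observations

## 1. Introduction

Sufficient dimension reduction (SDR) looks for a few linear combinations of a covariate $x\in\mathbb R^p$ that carry all its information about a response $y\in\mathbb R^q$. In the multi-index model

$$y=F(B^\top x)+\epsilon,\qquad \epsilon\perp\!\!\!\perp x,\qquad B\in\mathbb R^{p\times r},\tag{1}$$

with $B$ of minimal rank, the target is the column space of $B$, called the central subspace (CS). Let $s$ be the score of $x$, that is, the negative gradient of its log-density, and put $f_j(x)=F_j(B^\top x)$. Stein's lemma gives

$$M:=\mathbb E\{s(x)y^\top\}=\big(\mathbb E\nabla f_1(x),\dots,\mathbb E\nabla f_q(x)\big).\tag{2}$$

The columns of $M$ span the CS whenever $M$ has rank $r$. If $s$ is known, a sample average estimates each column at the oracle rate $\sqrt{p/n_\ell}$.

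Tian (2026) estimates $s$ with the help of unlabeled data and plugs the estimate into (2). The error bound for growing $p$ contains the $L^2$ error of a $p$-dimensional score estimator, which is assumed to be small. This leaves open how much unlabeled data the approach needs, and whether any method could manage with less.

Earlier work falls into two categories. The first uses (2) or a related identity under a general design. It includes average derivative estimation (Härdle and Stoker, 1989) and score-based index methods (Janzamin et al., 2014; Yang et al., 2017; Babichev and Bach, 2018). Their guarantees require a score that is known, modeled, or estimated nonparametrically.

The second category obtains polynomial sample sizes by restricting the design. For Gaussian covariates, nearly linearly many labels suffice for nondegenerate polynomial links (Chen and Meka, 2020), and Damian et al. (2024) determine the computational exponent of single-index models. Zhu et al. (2026) treat polynomial links on the hypercube, and Diakonikolas, Kane and Ma (2026) treat log-concave designs. Benefits of unlabeled data have been proved for sparse Gaussian classification (Azar and Nadler, 2024) and for spiked Gaussian index models (Wang, 2026). In those two models, the covariate law is assumed to carry information about the target direction.

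We assume neither a form for the design nor any relation between the design and $B$. For links of degree at most $k$, define

$$\alpha=1\wedge\sqrt{p^{k/2}/n_\ell},\qquad \beta=1\wedge\sqrt{p^{(k+1)/2}/n}.\tag{3}$$

We show that the polynomial-time rate for $M$ is $\sqrt{p/n_\ell}+\alpha\beta$ up to logarithms, where the lower bound holds in two standard restricted models of computation. To our knowledge, neither bound was previously available.

The estimator rests on the observation that Stein's identity is needed only for polynomials in a few linear forms. It can be enforced for all of them simultaneously, by a convex program, once about $p^{(k+1)/2}$ covariates are available. The lower bound rests on a design in which every level set of the link carries a quadrature rule for the Gaussian measure.

Several ingredients come from other work.

- Combining balancing weights with a pilot regression is the augmented minimax linear method of Hirshberg and Wager (2021). Balakrishnan et al. (2023) show that product remainders are statistically optimal in structure-agnostic models. Here the product is statistically avoidable and has a computational origin.
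- Sum-of-squares tensor norms, and the Cauchy–Schwarz step in their analysis, follow Hopkins et al. (2015) and Barak and Moitra (2016). Foster and Risteski (2019) use such norms in regression. We pass to arbitrary sub-Gaussian designs through the theorem of Diakonikolas et al. (2024).
- Hidden-direction lower bounds based on Gauss–Hermite quadrature originate with Diakonikolas et al. (2017). The Hermite expansion of the labeled likelihood ratio follows Damian et al. (2024).

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The integers $k\ge3$ and $r\ge1$ and the bound $K\ge1$ are fixed. Constants $C,c>0$ depend only on $(k,r,K)$ and may change from line to line.

Let $d=p+1$ and $\bar x=(1,x)\in\mathbb R^d=\mathbb Re_0\oplus\mathbb R^p$, and let $\Pi$ be the projection onto $\mathbb R^p$. For $A\in(\mathbb R^d)^{\otimes k}$, set
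$$g_A(x)=\langle A,\bar x^{\otimes k}\rangle .$$
This identifies symmetric tensors with polynomials of degree at most $k$. Let $\mathcal L_j$ be the set of symmetric tensors lying in $(\mathbb Re_0\oplus V)^{\otimes k}$ for some subspace $V\subset\mathbb R^p$ of dimension at most $j$. These are the polynomials in at most $j$ linear forms.

### 2.2 The Model

We observe $n_\ell$ independent pairs from (1) and $n_u$ further independent covariates. Put $n=n_\ell+n_u$ and $L=\ln n$, and assume $n_\ell\ge p\ge\max(r,3)$.

The columns of $B$ are orthonormal, and $\mathbb E\epsilon=0$. Each $F_j$ is an unknown polynomial of degree at most $k$ with coefficients in $[-K,K]$. Hence
$$f_j=g_{T_j},\qquad T_j\in\mathcal L_r,\qquad \|T_j\|_F\le R_0:=K(r+1)^k .$$
For estimating $M$, it is enough that $r$ bound the dimension of the CS from above.

Split the labeled indices into $I_1$, of size $n_1=\lfloor n_\ell/2\rfloor$, and $I_2$, of size $n_2$. Let $J$ consist of $I_2$ and the unlabeled indices, so that $|J|\ge n/2$.

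### 2.3 Estimation of the CS

#### 2.3.1 A Computable Tensor Norm

Let $m\in\{k,k+1\}$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4k+4$ in $v_1,\dots,v_m\in\mathbb R^d$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}Q^2\ge0,\qquad \tilde{\mathbb E}\{Q\cdot(|v_j|^2-1)\}=0$$
for all $j$ and all polynomials $Q$ of admissible degree. For a tensor $Z$ of order $m$, define
$$\|Z\|_{\rm sos}^2=\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\langle Z,v_1\otimes\dots\otimes v_m\rangle^2 .$$
This norm is the value of a semidefinite program of polynomial size. We also set
$$\mathcal K=\{\tilde{\mathbb E}(v_1\otimes\dots\otimes v_k):\ \tilde{\mathbb E}\text{ a pseudo-expectation}\},\qquad \Lambda=(2r+1)^{k/2}.$$

#### 2.3.2 Stein Weights from Unlabeled Data

For vectors $w_i\in\mathbb R^p$, $i\in J$, let
$$\mathcal R(w)=\frac1{|J|}\sum_{i\in J}\big\{w_i\otimes\bar x_i^{\otimes k}-\nabla(\bar x_i^{\otimes k})\big\},$$
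where the gradient occupies the first mode. Contracting the last $k$ modes with $A$ gives the average of $w_ig_A(x_i)-\nabla g_A(x_i)$. Thus $\mathcal R(w)$ records how far the weights are from satisfying Stein's identity on the sample.

If $n<p^{(k+1)/2}$, set $\hat w=0$. Otherwise, list the covariates of $J$ in uniformly random order and compute
$$\hat w\in\arg\min\Big\{\|\mathcal R(w)\|_{\rm sos}:\ \frac1{|J|}\sum_{i\in J}|w_i|^4\le 2(16K)^4p^2\Big\}.\tag{4}$$
No responses are used in this step.

#### 2.3.3 Pilot Regression

For a probability measure $\mu$ on $\mathbb R^p$ with finite moments, define an operator $\Phi_\mu$ on symmetric tensors by
$$g_{\Phi_\mu A}(x)=\int g_A(x+x')\,d\mu(x').$$
Since $\Phi_\mu-I$ lowers the degree, $\Phi_\mu$ is invertible. It and its inverse preserve the polynomials that depend on any given subspace.

For symmetric $A$, unfold $A$ into a $d\times d^{k-1}$ matrix and delete the row indexed by $e_0$. Let $V$ be the span of the top $r$ left singular vectors. Define $\mathrm{Round}(A)\in\mathcal L_r$ by projecting every mode of $A$ onto $\mathbb Re_0\oplus V$. This is a truncated higher-order singular value decomposition. Telescoping over the modes and applying the Eckart–Young theorem gives $\|A-\mathrm{Round}(A)\|_F\le k\|A-T\|_F$ for all $T\in\mathcal L_r$. Therefore
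$$\|\mathrm{Round}(A)-T\|_F\le(k+1)\|A-T\|_F,\qquad T\in\mathcal L_r.\tag{5}$$

**Algorithm 1 (pilot for response $j$).** Let $\mu$ be the empirical law of the covariates in $I_1$, and set $T^{(0)}=0$. For $t=0,\dots,\lceil\log_2n\rceil-1$, with $R_t=2^{-t}R_0$:

1. Let $S$ minimize $\sum_{i\in I_1}\{y_{ij}-g_S(x_i)\}^2$ over the symmetric tensors in $T^{(t)}+\Lambda R_t\mathcal K$.
2. Compute $T'=\Phi_\mu^{-1}\mathrm{Round}(\Phi_\mu S)$.
3. Set $T^{(t+1)}=T'$ if $\|T'-T^{(t)}\|_F\le2R_t$. Otherwise set $T^{(t+1)}=T^{(t)}$.

Return the last iterate $\hat T_j$ and the function $\hat f_j=g_{\hat T_j}$.

The reason for smoothing in step 2 is that a small prediction error does not imply small coefficients. For example, $1-|x|^2/p$ is nearly zero under a Gaussian design, although its constant term is one.

#### 2.3.4 The Estimator

The $j$-th column of $\hat M$ is
$$\hat M_j=\frac1{|J|}\sum_{i\in J}\nabla\hat f_j(x_i)+\frac1{n_2}\sum_{i\in I_2}\hat w_i\{y_{ij}-\hat f_j(x_i)\},\tag{6}$$
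and $\hat B$ consists of the top $r$ left singular vectors of $\hat M$. Every step is linear algebra or a bounded convex program solvable by the ellipsoid method, so the running time is polynomial in $n$ and $q$. As is customary, we ignore numerical precision.

## 3. Theoretical Analysis

We first bound the error of (6) and compare it with the unrestricted minimax rate. We then show that the gap between the two is necessary in restricted models of computation, and translate the results to the CS.

**Assumption 1 (Sub-Gaussianity).** For all unit $u$, all $j$ and all $t\ge1$, we have $\|u^\top x\|_{L^t}\le K\sqrt t$ and $\|\epsilon_j\|_{L^t}\le K\sqrt t$.

**Assumption 2 (Stein's identity).** There is a map $s:\mathbb R^p\to\mathbb R^p$ such that $\mathbb E\{s(x)g(x)\}=\mathbb E\nabla g(x)$ for every polynomial $g$ of degree at most $2k$. Moreover, $\|u^\top s(x)\|_{L^t}\le Kt^2$ for all unit $u$ and all $t\ge1$.

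The score of a $C^1$ density with these moments satisfies the identity, by integration by parts. No smoothness bound is placed on $s$. Discrete designs can also qualify. Suppose the coordinates are i.i.d. from a fixed finitely supported law with at least $2k+1$ atoms. Then one may apply to each coordinate the Riesz representer of $g\mapsto\mathbb Eg'$ on univariate polynomials of degree at most $2k$.

Let $\mathcal P$ be the class of models of Section 2.2 satisfying both assumptions. In the lower bounds, $K$ is taken larger than a constant depending on $k$.

**Theorem 1 (Polynomial-time upper bound).** *For every model in $\mathcal P$, the estimator (6) satisfies*
$$\frac1q\,\mathbb E\|\hat M-M\|_F^2\le C\Big(\frac p{n_\ell}+L^C\alpha^2\beta^2\Big).$$

**Remark 1.** When $n_\ell\le p^{k/2}$, the proof also applies with $\hat f_j=0$. The estimator is then $n_2^{-1}\sum_{i\in I_2}\hat w_iy_i^\top$. This has the form of Tian's coupled plug-in estimator, with weights in place of estimated scores. The weights know neither $B$ nor $F$, and nothing requires them to be close to $s(x_i)$.

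**Theorem 2 (Unrestricted rate).** *There is an estimator $\check M$, using only labeled data and running in exponential time, such that on $\mathcal P$,*
$$\frac1q\,\mathbb E\|\check M-M\|_F^2\le C\,\frac{p\ln n_\ell}{n_\ell}.$$
*Every estimator has worst-case mean squared error at least $cp/n_\ell$, whatever the value of $n_u$.*

For the next result, recall the oracle $\mathrm{VSTAT}(N)$ of Feldman et al. (2017). Given a function with values in $[0,1]$ and mean $\pi$, it returns a number within $\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$ of $\pi$. A *semi-supervised statistical query (SQ) algorithm* may adaptively query $\mathrm{VSTAT}(n_\ell)$ for the law of $(x,y)$ and $\mathrm{VSTAT}(n)$ for the law of $x$.

**Theorem 3 (Computational lower bound).** *Let $q=r=1$, $n\le p^{k-1/2}$ and $1\le D\le cp^{1/(2k)}$. There are models $P_0$ and $P_b$, $|b|=1$, in $\mathcal P$ with $M(P_0)=0$ and $M(P_b)=\tau b$, where*
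$$\tau=c\Big(1\wedge\sqrt{\frac{(p/D)^{k/2}}{n_\ell}}\Big)\Big(1\wedge\sqrt{\frac{(p/D)^{(k+1)/2}}{n}}\Big)\ge cD^{-(2k+1)/4}\alpha\beta,$$
*such that the following hold.*

1. *Let $\phi$ be a square-integrable statistic that is a polynomial of degree at most $D$ in the $n$ covariates, with coefficients depending arbitrarily on the $n_\ell$ responses. For $b$ uniform on the sphere,*
$$|\mathbb E_b\mathbb E_{P_b}\phi-\mathbb E_{P_0}\phi|\le\tfrac1{10}\sqrt{\mathrm{Var}_{P_0}\phi}.$$
2. *Suppose also that $D\ge C\ln p$. For every semi-supervised SQ algorithm making at most $e^{D/8}$ queries, there are a direction $b$ and valid oracles for $P_b$ such that, with probability at least $1/2$, its output satisfies $|b^\top\hat M|\le|\hat M|/2$. On this event, $|\hat M-M|\ge\tau/2$.*

An estimator with error below $\tau/2$ would distinguish $P_0$ from the $P_b$. Part 1 says that no statistic of degree $D$ separates them. Both parts extend to fixed $q$ and $r$ by adding responses that are pure noise.

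**Remark 2.** Take $D=\ln^2p$, which allows superpolynomially many queries. The restriction $n\le p^{k-1/2}$ loses nothing, because $\alpha\beta\le\sqrt{p/n_\ell}$ beyond it. For fixed $q$, Theorems 2 and 3 therefore match Theorem 1 up to logarithms at every pair of sample sizes. In particular, when $n_\ell>p$, the product $\alpha\beta$ is at most the oracle rate exactly when
$$n\ge p^{(k-1)/2}\min(n_\ell,\,p^{k/2}).$$
This is the number of covariates that replaces knowledge of the score.

Let $\mathrm{dist}(\hat B,B)=\min_O\|\hat BO-B\|_F$, where $O$ ranges over orthogonal matrices.

**Corollary 1 (Exchange rate).** *Put $n_{\rm eff}=n_\ell+n_u/\sqrt p$, and let $p\to\infty$.*

1. *Suppose $\sigma_r(M)\ge c\sqrt q$. If $n_\ell/p\to\infty$ and $n_{\rm eff}\ge p^{k/2}\ln^Cp$, then $\mathrm{dist}(\hat B,B)\to0$ in probability.*
2. *If $n_{\rm eff}\le p^{k/2}/\ln^{k+1}p$, then no semi-supervised SQ algorithm with polynomially many queries is uniformly consistent for the CS, even over models with $q=r=1$ and $\sigma_1(M)\ge c$.*

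**Remark 3.** For a quintic link, efficient recovery takes about $p^{5/2}$ labels, or about $p$ labels together with $p^3$ unlabeled observations. The hard models have $\mathbb E(x\mid y)=0$ and $\mathrm{Cov}(x\mid y)=I$. Inverse regression on the first two moments therefore has no signal in them, although $M$ identifies the CS.

## 4. Limitations and Future Work

Our results have three main limitations.

First, Theorem 3 concerns SQ algorithms and low-degree tests. It is evidence of hardness, not an unconditional bound for all polynomial-time algorithms, and we do not claim that (6) belongs to either class.

Second, the link is a polynomial, and the constants depend on $k$ and $r$. Sharp rates for growing degree, and the optimal dependence on $q$, remain to be found.

Third, the semidefinite programs are large, and we report no experiments. A spectral construction of the weights (4) would be a useful step toward practice.

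## Appendix A. Proofs of Main Results

### A.1 Technical Lemmas

Throughout, the $\xi_i$ are independent random signs. Besides the standard symmetrization, contraction and decoupling inequalities, we use two known results.

**(F1)** (Diakonikolas et al., 2024, Theorem 1.6.) Suppose $X$ is centered and $\|u^\top X\|_{L^t}\le K\sqrt t$ for all unit $u$ and $t\ge1$. Then for even $t$, the polynomial $(C_0K\sqrt t)^t|v|^t-\mathbb E\langle X,v\rangle^t$ is a sum of squares, where $C_0$ is absolute.

**(F2)** (Matrix Khintchine and Rosenthal inequalities; see Chen et al., 2012, Appendix A.) Let $H_i$ be fixed symmetric matrices and $W_i$ independent positive semidefinite matrices, all of size $d'\ge3$. Then
$$\mathbb E\Big\|\sum\xi_iH_i\Big\|\le C\sqrt{\ln d'}\,\Big\|\sum H_i^2\Big\|^{1/2},$$
$$\Big(\mathbb E\Big\|\sum W_i\Big\|^2\Big)^{1/2}\le2\Big\|\sum\mathbb EW_i\Big\|+C\ln d'\,\big(\mathbb E\max_i\|W_i\|^2\big)^{1/2}.$$

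Expanding in an orthonormal basis of the relevant subspace and using Assumption 1, we also have
$$\|g_A(x)\|_{L^4}+\big\||\nabla g_A(x)|\big\|_{L^2}\le C\|A\|_F,\qquad A\in\mathcal L_{2r}.\tag{7}$$

**Lemma A.1.**

1. *The set $\mathcal K$ is convex and centrally symmetric, and $A\in\Lambda\|A\|_F\mathcal K$ for $A\in\mathcal L_{2r}$. For $A\in\mathcal K$ and unit $u$, we have $\langle A,Z\rangle\le\|Z\|_{\rm sos}$ and $\langle u\otimes A,Z'\rangle\le\|Z'\|_{\rm sos}$.*
2. *For every pseudo-expectation, every index set $S$ and $t\in\{2,4\}$, we have $\tilde{\mathbb E}\,\mathbb E_x\prod_{j\in S}\langle\bar x,v_j\rangle^t\le C$. In particular, $\|\mathbb E\bar x^{\otimes k}\|_{\rm sos}\le C$.*
3. *For a signed measure $\mu$ with finite moments, $\|\int\nabla(\bar x^{\otimes k})\,d\mu\|_{\rm sos}\le k\|\int\bar x^{\otimes k}d\mu\|_{\rm sos}$.*

**Lemma A.2 (Certified concentration).** *Let $m\in\{k,k+1\}$ and $p^{m/2}/3\le N\le n$. Let $(z_i,x_i)$ be i.i.d., where $z_i\in\mathbb R^d$ may depend on $x_i$ and $\|u^\top z_i\|_{L^t}\le Ct^2$ for all unit $u$ and $t\ge1$. Then*
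$$\mathbb E\Big\|\frac1N\sum_{i=1}^N\xi_i\,z_i\otimes\bar x_i^{\otimes(m-1)}\Big\|_{\rm sos}^2\le CL^C\frac{p^{m/2}}N.$$

**Lemma A.3 (From prediction error to coefficients).** *For a probability measure $\mu$, put $\nu(\mu)=\|\int\bar x^{\otimes k}d\mu-\mathbb E\bar x^{\otimes k}\|_{\rm sos}$.*

1. *For every $\eta>0$ there is $\delta=\delta(\eta,k,K)>0$ with the following property. If $A\in\mathcal K$ is symmetric, $\mathbb E|g_A(x)|\le\delta$ and $\nu(\mu)\le\delta$, then $\|\Phi_\mu A\|_F\le\eta$.*
2. *If $\nu(\mu)\le1$, then $\|\Phi_\mu^{-1}A\|_F\le C\|A\|_F$ for $A\in\mathcal L_{2r}$.*
3. *For $A\in\mathcal L_{2r}$, we have $\mathbb Eg_A(x)^2\ge c\|A\|_F^2$.*

**Lemma A.4 (Pilot error).** *Algorithm 1 returns $\hat T_j\in\mathcal L_r$ with $\|\hat T_j-T_j\|_F\le C$ and $\mathbb E\|\hat T_j-T_j\|_F^2\le CL^C\alpha^2$.*

Let $\mathrm{He}_j$ be the monic Hermite polynomials for $N(0,1)$, and let $h_j=\mathrm{He}_j/\sqrt{j!}$.

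**Lemma A.5 (The hard pair).** *There is $c_0\in(0,1)$ such that the following holds for all $a,\rho\in(0,c_0]$, with constants depending only on $k$. There is a random variable $z$, with $|z|\le C$, whose density $\varpi$ is smooth and satisfies $\|(\varpi'/\varpi)(z)\|_{L^m}\le Cm^2$ for all $m\ge1$. Put*
$$f(z)=a\{\mathrm{He}_k(z)+\rho z\},\qquad y=f(z)+\epsilon,$$
*with $\epsilon\sim N(0,1)$ independent of $z$. Then $\mathbb Ey=0$ and $\mathbb Ef'(z)=a\rho$. Moreover, for $\theta\in[0,1]$,*
$$\Psi_u(\theta):=\sum_{j\ge1}\{\mathbb Eh_j(z)\}^2\theta^j\le C(\rho^2\theta^{k+1}+\theta^{2k}),$$
$$\Psi_\ell(\theta):=\sum_{j\ge1}\mathbb E\big[\mathbb E\{h_j(z)\mid y\}^2\big]\theta^j\le C(a^2\theta^k+\rho^2\theta^{k+1}+\theta^{2k}).$$

### A.2 Proof of Theorem 1

It suffices to treat one column, so we drop the index $j$. Let $g=f-\hat f$, and let $\mathbb P_J$ and $\mathbb P_{I_2}$ denote sample averages. By (6),
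$$\hat M-M=\underbrace{(\mathbb P_J\nabla f-M)}_{\rm I}+\underbrace{\mathbb P_J(\hat wg-\nabla g)}_{\rm II}+\underbrace{(\mathbb P_{I_2}-\mathbb P_J)(\hat wg)}_{\rm III}+\underbrace{\mathbb P_{I_2}(\hat w\epsilon)}_{\rm IV}.$$

*Terms I, III and IV.* By (7), $\mathbb E|{\rm I}|^2\le C/n$. The errors in $I_2$ are independent of $\hat w$, so the constraint in (4) gives $\mathbb E|{\rm IV}|^2\le Cp/n_\ell$.

For III, condition on the data in $I_1$ and on the randomly ordered list of covariates in $J$. This fixes $g$ and the weights. By exchangeability, the positions of $I_2$ in the list form a uniformly random subset. The variance bound for sampling without replacement gives
$$\mathbb E|{\rm III}|^2\le\frac1{n_2}\mathbb E\,\mathbb P_J(|\hat w|^2g^2)\le\frac{Cp}{n_2}\,\mathbb E(\mathbb P_Jg^4)^{1/2}\le\frac{Cp}{n_\ell}.$$
The last step uses (7), Lemma A.4, and the independence of $g$ from the covariates in $J$.

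*Term II.* If $n<p^{(k+1)/2}$, then $\hat w=0$ and $\beta=1$. In this case (7) and Lemma A.4 give $\mathbb E|{\rm II}|^2\le CL^C\alpha^2$.

Otherwise, Lemma A.1(1) gives
$$|{\rm II}|\le\Lambda\,\|\hat T-T\|_F\,\|\mathcal R(\hat w)\|_{\rm sos}.$$
The two random factors are independent. By Lemma A.4, it remains to show that $\mathbb E\|\mathcal R(\hat w)\|^2_{\rm sos}\le CL^C\beta^2$.

Let $w_i^*=s(x_i)$, and write $\nu_J=\nu(\mathbb P_J)$. Assumption 2 says that $\mathbb E(s\otimes\bar x^{\otimes k})=\mathbb E\nabla(\bar x^{\otimes k})$. Hence Lemma A.1 yields
$$\|\mathcal R(w^*)\|_{\rm sos}\le\|(\mathbb P_J-\mathbb E)(s\otimes\bar x^{\otimes k})\|_{\rm sos}+k\nu_J,\qquad \|\mathcal R(0)\|_{\rm sos}\le C+k\nu_J.$$
Symmetrize and apply Lemma A.2 with $(z,m)=(s(x),k+1)$ and with $(z,m)=(\bar x,k)$. Both $\mathbb E\|\mathcal R(w^*)\|_{\rm sos}^2$ and $\mathbb E\nu_J^2$ are then at most $CL^C\beta^2$.

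Minkowski's inequality gives $\mathbb E|s|^4\le(16K)^4p^2$ and $\mathbb E|s|^8\le Cp^4$. By Chebyshev's inequality, $w^*$ is infeasible in (4) with probability at most $C/n$. The choice $w=0$ is always feasible. Thus
$$\mathbb E\|\mathcal R(\hat w)\|_{\rm sos}^2\le\mathbb E\|\mathcal R(w^*)\|_{\rm sos}^2+C/n+C\,\mathbb E\nu_J^2\le CL^C\beta^2.\qquad\square$$

### A.3 Proof of Theorem 2

Fix a column. We may assume $n_\ell\ge Cp\ln n_\ell$, since otherwise the estimator $0$ suffices. Discretizing $B$ and the coefficients of the link shows that $\{S\in\mathcal L_r:\|S\|_F\le R_0\}$ contains an $n_\ell^{-1}$-net $\mathcal N$ with $\ln|\mathcal N|\le Cp\ln n_\ell$. For distinct $S,S'\in\mathcal N$, put
$$m(S,S')=\mathbb E\Big[\{y-g_S(x)\}\,\frac{g_{S'-S}(x)}{\|S'-S\|_F}\Big].$$

By (7), the variable in brackets has variance at most $C$. Apply the median-of-means estimator on $I_1$ with $Cp\ln n_\ell$ blocks. With probability at least $1-1/n_\ell$, all the estimates $\hat m(S,S')$ have error at most $\varepsilon=C\sqrt{p\ln n_\ell/n_\ell}$.

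Let $\check T\in\mathcal N$ minimize $\max_{S'}|\hat m(\cdot,S')|$, and let $S^*$ be the net point nearest to $T$. On the above event, the objective at $S^*$ is at most $2\varepsilon$. If $\check T\ne S^*$, Lemma A.3(3) gives
$$3\varepsilon\ge m(\check T,S^*)\ge c\|\check T-S^*\|_F-C/n_\ell.$$
Hence $\mathbb E\|\check T-T\|_F^2\le C\varepsilon^2$. By (7), the column $\mathbb P_{I_2}\nabla g_{\check T}$ has the claimed error.

For the lower bound, $\mathcal P$ contains the model $y_1=\vartheta^\top x+\epsilon_1$ with standard Gaussian covariates and noise and $|\vartheta|\le1$. In this model $M_1=\vartheta$, and the unlabeled data have a known law. Assouad's lemma on the cube $\{\pm c/\sqrt{n_\ell}\}^p$ gives the bound $cp/n_\ell$. $\square$

### A.4 Proof of Theorem 3

Put $\theta=\sqrt{D/p}$, and take the pair $(z,y)$ of Lemma A.5 with
$$a=c_1\{1\wedge(n_\ell\theta^k)^{-1/2}\},\qquad \rho=c_1\{1\wedge(n\theta^{k+1})^{-1/2}\}.$$
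Note that $n\theta^{2k}\le D^k/\sqrt p$. If $c_1$ and the constant in the upper bound on $D$ are small enough, Lemma A.5 gives
$$n_\ell\Psi_\ell(\theta)+n\Psi_u(\theta)\le1/200.\tag{8}$$

Under $P_b$, let $x=zb+(I-bb^\top)G$, where $G\sim N(0,I_p)$ is independent of $(z,y)$. The score of $x$ is $-(\varpi'/\varpi)(z)\,b+(I-bb^\top)x$. Thus $P_b\in\mathcal P$ and $M(P_b)=\tau b$ with $\tau=a\rho$.

Under $P_0$, let $x\sim N(0,I_p)$ be independent of $y$, which keeps its marginal law. This model lies in $\mathcal P$, with zero link and noise $y$.

The likelihood ratio of one labeled observation is
$$\frac{dP_b}{dP_0}(x,y)=\sum_{j\ge0}\mathbb E\{h_j(z)\mid y\}\,h_j(b^\top x).$$
Under $P_0$, we have $\mathbb E\{h_i(b^\top x)h_j(b'^\top x)\}=\mathbf 1_{i=j}(b^\top b')^j$. Therefore
$$\mathbb E_{P_0}\Big(\frac{dP_b}{dP_0}-1\Big)\Big(\frac{dP_{b'}}{dP_0}-1\Big)=\Psi_\ell(b^\top b').\tag{9}$$
The same identity holds for an unlabeled observation, with $\Psi_u$ in place of $\Psi_\ell$.

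*Part 1.* Average the likelihood ratio of the whole sample over $b$, and project it onto the statistics of degree at most $D$ in the covariates. By the expansion above, the squared norm of this projection is
$$\mathbb E\big[\{1+\Psi_\ell(t)\}^{n_\ell}\{1+\Psi_u(t)\}^{n_u}\big]_{\le D},\qquad t=b^\top b'.$$
Here $b,b'$ are independent and uniform, and the bracket truncates the power series in $t$ at degree $D$. Its coefficients are nonnegative, and $0\le\mathbb Et^j\le(j/p)^{j/2}\le\theta^j$ for $1\le j\le D$. By (8), the squared norm is at most $e^{1/200}\le1.01$. Subtracting the constant term and applying the Cauchy–Schwarz inequality proves the claim.

*Part 2.* Fix a query $\phi$. Let $(N,\Psi)$ be $(n_\ell,\Psi_\ell)$ or $(n,\Psi_u)$ according to its type. Write $\pi_b$ and $\pi_0$ for its means under $P_b$ and $P_0$. Let $\omega$ be the uniform measure of the set
$$\mathcal B=\big\{b:\ \pi_b-\pi_0>\sqrt{\mathrm{Var}_{P_0}(\phi)/(4N)}\big\}.$$
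Integrating over $\mathcal B$ and using the Cauchy–Schwarz inequality with (9), we get
$$\frac{\omega^2}{4N}\le\iint_{\mathcal B\times\mathcal B}\Psi(b^\top b')\le\omega^2\Psi(\theta)+\Psi(1)\Pr(|b^\top b'|>\theta)\le\frac{\omega^2}{8N}+Ce^{-D/2}.$$
Hence $\omega\le C\sqrt n\,e^{-D/4}$. The same bound holds for deviations of the opposite sign.

Outside these two sets, $\Delta=|\pi_b-\pi_0|$ satisfies
$$\Delta^2\le\frac{\pi_0(1-\pi_0)}{4N}\le\frac{\pi_b(1-\pi_b)+\Delta}{4N},$$
so $\pi_0$ is a valid answer under $P_b$. Let the oracles return $\pi_0$ whenever it is valid, and $\pi_b$ otherwise.

Fix the random seed of the algorithm, and run it with the answers $\pi_0$. Its queries and output then do not depend on $b$. This is also the run under $P_b$, except for a set of directions of measure at most $C\sqrt n\,e^{-D/8}\le1/4$. The directions with $|b^\top\hat M|>|\hat M|/2$ have measure at most $2e^{-p/8}\le1/4$, because the range of $D$ forces $p$ to be large. Averaging over the seed gives a direction $b$ with the stated property. $\square$

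### A.5 Proof of Corollary 1

Let $\hat P=\hat B\hat B^\top$. Since $\hat P\hat M$ is a best rank-$r$ approximation of $\hat M$,
$$\sigma_r(M)\,\|(I-\hat P)B\|_F\le\|(I-\hat P)M\|_F\le2\|\hat M-M\|_F.$$
Also $\mathrm{dist}(\hat B,B)\le\sqrt2\,\|(I-\hat P)B\|_F$. Part 1 now follows from Theorem 1, because $\alpha^2\beta^2\le\min(\alpha^2,\beta^2)\le2p^{k/2}/n_{\rm eff}$ and $n\le\sqrt p\,n_{\rm eff}$.

For Part 2, take $D=\ln^2p$. The hypothesis gives $n_\ell\le(p/D)^{k/2}$ and $n\le(p/D)^{(k+1)/2}$. Theorem 3 therefore applies with $\tau=c$. $\square$

### A.6 Proofs of Lemmas in the Appendix

Pseudo-expectations satisfy the Cauchy–Schwarz inequality. They remain pseudo-expectations when variables are permuted, negated or replaced by fixed unit vectors. We use these facts without comment.

**Proof of Lemma A.1.**

(1) Convexity and symmetry follow from the definition. The set $\mathcal K$ contains all tensor products of unit vectors. An element of $\mathcal L_{2r}$ is a combination of at most $\Lambda^2$ orthonormal such products, which gives the inclusion. The two inequalities are instances of Cauchy–Schwarz.

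(2) By Hurwitz's form of the arithmetic–geometric mean inequality, $|S|^{-1}\sum_{j\in S}a_j^{2|S|}-\prod_{j\in S}a_j^2$ is a sum of squares. Substitute $a_j=\langle\bar x,v_j\rangle^{t/2}$, and apply (F1) to the centered vector $\xi\bar x$. All degrees are at most $4k+4$. The last assertion follows because the variance of a random polynomial is a sum of squares.

(3) Pairing $\int\nabla(\bar x^{\otimes k})\,d\mu$ with $v_0\otimes\dots\otimes v_k$ gives $\sum_{l=1}^k\langle\Pi v_0,\Pi v_l\rangle Q_l$. Here $Q_l$ is $\langle\int\bar x^{\otimes k}d\mu,\,v_1\otimes\dots\otimes v_k\rangle$ with $v_l$ replaced by $e_0$. By Lagrange's identity, $|v_0|^2|v_l|^2-\langle\Pi v_0,\Pi v_l\rangle^2$ is a sum of squares. Hence
$$\tilde{\mathbb E}\{\langle\Pi v_0,\Pi v_l\rangle^2Q_l^2\}\le\tilde{\mathbb E}Q_l^2\le\Big\|\int\bar x^{\otimes k}d\mu\Big\|_{\rm sos}^2,$$
and the triangle inequality finishes the proof. $\square$

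**Proof of Lemma A.2.** Write $m=m_0+2h$ with $m_0\in\{1,2\}$. Since $m\ge3$, we have $h\ge1$ and $m_0\le m/2$. Put
$$a_i=z_i\otimes\bar x_i^{\otimes(m_0-1)},\qquad \chi_i=\bar x_i^{\otimes h},\qquad G_{ij}=\langle a_i,a_j\rangle,\qquad\gamma=\max_{i\ne j}|G_{ij}|.$$

For $t\ge2$, Minkowski's inequality bounds the $L^t$ norms of $|z_i|$ and $|\bar x_i|$ by $Ct^2\sqrt p$. For $i\ne j$, conditioning on one vector bounds those of $\langle z_i,z_j\rangle$ and $\langle\bar x_i,\bar x_j\rangle$ by $Ct^4\sqrt p$. Taking $t\asymp L$ shows that the variables
$$p^{-m_0}\max_i|a_i|^2,\qquad p^{-h}\max_i|\chi_i|^2,\qquad p^{-m_0/2}\gamma\tag{10}$$
all have $L^4$ norm at most $CL^C$.

For $l=1,2$, let
$$\Sigma_l=I+\mathbb E\chi^{\otimes l}(\chi^{\otimes l})^\top,\qquad \Gamma_l=\Big\|\frac1N\sum_i\Sigma_l^{-1/2}\chi_i^{\otimes l}(\chi_i^{\otimes l})^\top\Sigma_l^{-1/2}\Big\|.$$
By (F2) and (10),
$$\|\Gamma_l\|_{L^2}\le2+CL^Cp^{lh}/N.\tag{11}$$

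Let $X$ be the tensor in the statement. Group $v_1\otimes\dots\otimes v_m$ as $U\otimes V\otimes V'$, with $m_0$, $h$ and $h$ factors. Lagrange's identity removes $U$:
$$\tilde{\mathbb E}\langle X,U\otimes V\otimes V'\rangle^2\le\frac1{N^2}\sum_{i,j}\xi_i\xi_jG_{ij}\,\tilde{\mathbb E}\big\{\langle\chi_i,V\rangle\langle\chi_i,V'\rangle\langle\chi_j,V\rangle\langle\chi_j,V'\rangle\big\}.$$

*Diagonal terms.* By Lemma A.1(2), these sum to at most
$$\frac{\max_i|a_i|^2}{N}\,\Gamma_2\,\tilde{\mathbb E}\{(V\otimes V')^\top\Sigma_2(V\otimes V')\}\le\frac{C\,\Gamma_2\max_i|a_i|^2}{N}.$$
By (10) and (11), this bound has expectation at most $CL^C(p^{m_0}/N+p^m/N^2)\le CL^Cp^{m/2}/N$.

*Off-diagonal terms.* Put
$$W_i=\frac1N\Sigma_1^{-1/2}\chi_i\chi_i^\top\Sigma_1^{-1/2},\qquad Z=\sum_{i\ne j}\xi_i\xi_jG_{ij}\,W_i\otimes W_j.$$
The off-diagonal terms sum to $\tilde{\mathbb E}(\zeta^\top Z\zeta')$, where $\zeta=(\Sigma_1^{1/2}V)^{\otimes2}$ and $\zeta'=(\Sigma_1^{1/2}V')^{\otimes2}$. By Lemma A.1(2),
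$$\tilde{\mathbb E}|\zeta|^2\le2+2\,\tilde{\mathbb E}\,\mathbb E\langle\chi,V\rangle^4\le C,$$
and likewise for $\zeta'$. The sum is therefore at most $C\|Z\|$.

Condition on the data and decouple the signs. This gives $\mathbb E\|Z\|\le4\mathbb E\|\sum_i\xi_iW_i\otimes Y_i\|$, where $Y_i=\sum_{j\ne i}\xi_j'G_{ij}W_j$ and $\xi'$ is an independent copy of $\xi$. Apply (F2) first in $\xi$, and then in $\xi'$ to the block-diagonal matrix with blocks $Y_i$:
$$\mathbb E_\xi\|Z\|\le C\sqrt L\,\Big\|\sum W_i^2\Big\|^{1/2}\mathbb E_{\xi'}\max_i\|Y_i\|\le CL\gamma\Big\|\sum W_i^2\Big\|\le CL\,\gamma\,\Gamma_1\frac{\max_i|\chi_i|^2}N.$$
By (10), (11) and Hölder's inequality, the last expression has expectation at most $CL^Cp^{m_0/2+h}/N=CL^Cp^{m/2}/N$.

Both bounds hold for all $\tilde{\mathbb E}$ simultaneously, which proves the lemma. $\square$

**Proof of Lemma A.3.**

(1) Write $A=\tilde{\mathbb E}(v_1\otimes\dots\otimes v_k)$, and assume $\delta\le1$. Since $A$ is symmetric,
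$$\nabla^jg_A(x)=\frac{k!}{(k-j)!}\,\tilde{\mathbb E}\Big\{\Pi v_1\otimes\dots\otimes\Pi v_j\prod_{l>j}\langle\bar x,v_l\rangle\Big\}.\tag{12}$$

For unit vectors $u_1,u_2,\dots$ in $\mathbb R^p$, let $g_j=\partial_{u_1}\cdots\partial_{u_j}g_A$, with $g_0=g_A$. By (12), Cauchy–Schwarz and Lemma A.1(2), every such derivative has $L^4$ norm at most $C$. Interpolation between $L^1$ and $L^4$ gives $\|g_0\|_{L^2}\le C\delta^{1/3}$. Assumption 2, applied to $g_{j-1}g_j$, gives
$$\mathbb Eg_j^2=\mathbb E\big[g_{j-1}\{(u_j^\top s)\,g_j-\partial_{u_j}g_j\}\big]\le C\|g_{j-1}\|_{L^2}.$$
By induction, the tensors $A_j=\mathbb E\nabla^jg_A(x)$ satisfy
$$|\langle A_j,u_1\otimes\dots\otimes u_j\rangle|\le C\delta^{1/(3\cdot2^k)}=:\delta',\qquad 0\le j\le k.\tag{13}$$

We now turn (13) into a Frobenius bound. By (12), $A_j$ is a constant multiple of $\tilde{\mathbb E}(\Pi v_1\otimes\dots\otimes\Pi v_j\cdot Q_j)$, where $Q_j=\mathbb E_x\prod_{l>j}\langle\bar x,v_l\rangle$. Lemma A.1(2) gives $\tilde{\mathbb E}Q_j^2\le C$.

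Fix $\lambda\in(0,1)$. Let $P_l$ project onto the eigenvectors of $\tilde{\mathbb E}(\Pi v_l)(\Pi v_l)^\top$ with eigenvalue above $\lambda$. This positive semidefinite matrix has trace at most one, so $\operatorname{rank}P_l\le1/\lambda$. For any scalar polynomial $Q$ of degree at most $k$, Cauchy–Schwarz gives
$$|\tilde{\mathbb E}\{(I-P_l)\Pi v_l\cdot Q\}|^2\le\lambda\,\tilde{\mathbb E}Q^2 .$$
Summing over the coordinates of the other modes, we see that applying $I-P_l$ in mode $l$ of $A_j$ leaves a tensor of Frobenius norm at most $C\sqrt\lambda$. In suitable orthonormal bases, $(P_1\otimes\dots\otimes P_j)A_j$ has at most $\lambda^{-k}$ nonzero entries, each bounded by (13). Hence
$$\|A_j\|_F\le C\sqrt\lambda+\lambda^{-k/2}\delta'.$$

Define $A_j^\mu$ and $Q_j^\mu$ in the same way, with $\mu$ in place of the law of $x$. Replacing $v_1,\dots,v_j$ by $e_0$ shows that $\tilde{\mathbb E}(Q_j^\mu-Q_j)^2\le\nu(\mu)^2$. Entrywise Cauchy–Schwarz then gives $\|A_j^\mu-A_j\|_F\le k!\,\delta$.

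The tensors $A_j^\mu$ are the derivatives of $g_{\Phi_\mu A}$ at zero. Therefore
$$\|\Phi_\mu A\|_F\le\sum_{j=0}^k\|A_j^\mu\|_F\le C(\sqrt\lambda+\lambda^{-k/2}\delta'+\delta).$$
Choose first $\lambda$ and then $\delta$ small enough.

(2) Fix $V$ with $\dim V\le2r$, and use monomials in orthonormal coordinates on $V$. In this basis, $\Phi_\mu-I$ is a nilpotent matrix of bounded size. Its entries are bounded multiples of $\mu$-moments of order at most $k$ in these coordinates. Each such moment is at most $C+\nu(\mu)$ in absolute value. The finite Neumann series bounds the inverse.

(3) Let $\mu$ be the law of $x$, and scale $A$ so that $\|A\|_F=1/\Lambda$. Then $A\in\mathcal K$, and (2) gives $\|\Phi_\mu A\|_F\ge c$. By (1), $\mathbb E|g_A|$ is bounded below by a constant. $\square$

**Proof of Lemma A.4.** Drop the index $j$. Let $\mu=\mathbb P_{I_1}$, and put
$$\nu^*=\|\mathbb P_{I_1}(\epsilon\,\bar x^{\otimes k})\|_{\rm sos}+\nu(\mu)+\sup_{A\in\mathcal K}\big|\mathbb P_{I_1}|g_A|-\mathbb E|g_A|\big|.$$
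We claim that, for a small constant $c_2$,
$$\|T^{(t)}-T\|_F\le R_t\ \text{ and }\ \nu^*\le c_2R_t\quad\Longrightarrow\quad\|T^{(t+1)}-T\|_F\le R_t/2.\tag{14}$$

By Lemma A.1(1), $T$ is feasible in step 1, and $A=(S-T)/(2\Lambda R_t)$ is a symmetric element of $\mathcal K$. Comparing the least-squares objective at $S$ and at $T$ gives
$$\mathbb P_{I_1}g_{S-T}^2\le2\,\mathbb P_{I_1}(\epsilon\,g_{S-T})\le4\Lambda R_t\nu^*.$$
Hence $\mathbb P_{I_1}g_A^2\le c_2$, and $\mathbb E_x|g_A(x)|\le\sqrt{c_2}+c_2R_0$.

For any given $\eta$, Lemma A.3(1) now yields $\|\Phi_\mu A\|_F\le\eta$ once $c_2$ is small. Since $\Phi_\mu T\in\mathcal L_r$, inequality (5) and Lemma A.3(2) give
$$\|T'-T\|_F\le C\|\mathrm{Round}(\Phi_\mu S)-\Phi_\mu T\|_F\le C\eta R_t.$$
Choose $\eta$ so that this is at most $R_t/2$. Then $T'$ is accepted in step 3, which proves (14).

Let $t$ be the first index with $\nu^*>c_2R_t$, or the index of the last iterate if there is none. By (14), $\|T^{(t)}-T\|_F\le R_t$. By step 3, the later iterates move by at most $4R_t$ in total. Thus
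$$\|\hat T-T\|_F\le5R_t\le C\min(1,\ \nu^*+1/n).$$

This proves the lemma when $n_\ell<p^{k/2}$. Otherwise, symmetrize the three terms of $\nu^*$, and apply the contraction inequality to the third. Lemma A.2, with $m=k$ and $z=\epsilon\bar x$ or $z=\bar x$, gives $\mathbb E(\nu^*)^2\le CL^C\alpha^2$. $\square$

**Proof of Lemma A.5.**

*Construction.* Let $H_\rho(z)=\mathrm{He}_k(z)+\rho z$ and $G\sim N(0,1)$. The roots of $\mathrm{He}_k$ are real and simple. For $|\rho|,|t|\le c_0$ with $c_0$ small, $H_\rho-t$ therefore has $k$ roots $z_i(\rho,t)$. They are smooth in $(\rho,t)$ and lie in the interiors of fixed disjoint intervals on which $|H_\rho'|\ge c$.

Let $\pi_i(\rho,t)$ be the Gaussian expectation of the $i$-th Lagrange basis polynomial at these nodes. At $(0,0)$ these are the Gauss–Hermite weights, which are positive. After shrinking $c_0$, the $\pi_i$ are smooth, sum to one, and are at least $c$.

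Draw $t$ from the even density $\psi(t)\propto\exp\{-1/(c_0^2-t^2)\}$ on $(-c_0,c_0)$. Given $t$, set $z=z_i(\rho,t)$ with probability $\pi_i(\rho,t)$. Then $H_\rho(z)=t$, so $y=at+\epsilon$ and $\mathbb Ey=0$.

*Regularity.* On the $i$-th interval,
$$\varpi(z)=\psi\{H_\rho(z)\}\,\pi_i\{\rho,H_\rho(z)\}\,|H_\rho'(z)|.$$
This density is smooth, bounded and compactly supported. It satisfies $|\varpi'/\varpi|\le CY^2$, where $Y=1/(c_0^2-t^2)$. Since $\Pr(Y>u)\le Ce^{-u}$, the moment bound on the score follows.

*Moments.* By Lagrange interpolation, every polynomial $Q$ satisfies
$$\mathbb E\{Q(z)\mid t\}=\mathbb E\,R(G),\qquad R=Q\bmod(H_\rho-t).\tag{15}$$
Thus $\mathbb E\{h_j(z)\mid t\}=0$ for $1\le j<k$. Since $H'_\rho$ has degree $k-1$, we get $\mathbb Ef'(z)=a\,\mathbb EH_\rho'(G)=a\rho$. Moreover,
$$\mathbb E\,\mathrm{He}_k(z)=\mathbb E(t-\rho z)=0 .$$
The marginal law thus matches one more Gaussian moment than the conditional laws do. This is the source of the factor $\sqrt p$.

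Next let $k<j<2k$, and write $\mathrm{He}_j=Q\,\mathrm{He}_k+R$ with $Q$ and $R$ of degree less than $k$. Orthogonality gives $\mathbb ER(G)=0$. At $\rho=0$, (15) therefore gives $\mathbb E\{\mathrm{He}_j(z)\mid t\}=t\,\mathbb EQ(G)$, which has mean zero. By smoothness in $\rho$,
$$|\mathbb Eh_j(z)|\le C\rho,\qquad k<j<2k.\tag{16}$$

*The effect of the label.* Put $\lambda_t(y)=\exp(aty-a^2t^2/2)$ and $\bar\lambda=\mathbb E_t\lambda_t$. Jensen's inequality gives $\bar\lambda\ge e^{-1/2}$. Given $t$, the variables $z$ and $y$ are independent. Hence $\mathbb E\{h_j(z)\mid y\}=0$ for $1\le j<k$.

For $k\le j<2k$, the function $\phi(t)=\mathbb E\{h_j(z)\mid t\}-\mathbb Eh_j(z)$ is bounded and centered. By Bayes' formula and Cauchy–Schwarz,
$$\mathrm{Var}\,\mathbb E\{h_j(z)\mid y\}=\mathbb E_G\frac{\big[\mathbb E_t\,\phi(t)\{\lambda_t(G)-1\}\big]^2}{\bar\lambda(G)}\le C\,\mathbb E_t(e^{a^2t^2}-1)\le Ca^2.\tag{17}$$

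Finally, let $\varphi$ be the standard normal density. The density of $(z,y)$ relative to the product of $N(0,1)$ and the law of $y$ is $\{\varpi(z)/\varphi(z)\}\,\lambda_t(y)/\bar\lambda(y)$, with $t=H_\rho(z)$. By Parseval's identity,
$$1+\Psi_\ell(1)=\mathbb E\Big\{\frac{\varpi(z)}{\varphi(z)}\,\frac{\lambda_t(y)}{\bar\lambda(y)}\Big\}\le C\,\mathbb Ee^{a^2t^2}\le C.$$
By Jensen's inequality, $\Psi_u(1)\le\Psi_\ell(1)$. The terms with $j\ge2k$ therefore contribute at most $C\theta^{2k}$ to either series. Together with the vanishing moments, (16) and (17), this proves both bounds. $\square$
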